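# THE PRICE OF ALIGNMENT: MATRIX–VECTOR COMPLEXITY OF EIGENVECTOR OVERLAP FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The overlap function of two Hessians records how the eigenspaces of one are distributed over those of the other. The Overlap-KPM estimator of *Beyond Spectra* uses about $K^2/\varepsilon^2$ matrix–vector products at kernel width $1/K$ and relative error $\varepsilon$. We determine how far this count can be lowered. Consider symmetric matrices of norm at most one and dimension at most $d$, and require an output function that is accurate at each fixed point with probability $2/3$. For the Poisson kernel, with $d$, $K$ and $1/\varepsilon$ above an absolute constant, the optimal number of products is

$$\Theta\big(\min\{d,\ K/\varepsilon^2,\ K^{3/2}/\varepsilon\}\big).$$

The lower bound covers all adaptive randomized algorithms, even when one matrix is known. It also holds for the Gaussian kernel, where it is attained up to logarithmic factors once a small positive floor is added to the kernel. The two Poisson-smoothed spectra cost only $O(K/\varepsilon)$ products. Overlaps can therefore be polynomially more expensive to measure than spectra.

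## 1 INTRODUCTION

Anonymous (n.d.), henceforth *Beyond Spectra*, argues that the local geometry of a train loss and a test loss has two ingredients: the spectra of the two Hessians, and their eigenvector overlap function. In a large model both must be measured through Hessian–vector products. That paper's Overlap-KPM algorithm runs one Chebyshev recurrence inside another. At kernel width $1/K$, each random probe then costs about $K^2$ products, ignoring logarithms, and averaging to relative error $\varepsilon$ calls for $\varepsilon^{-2}$ probes. We ask how much of this cost is unavoidable.

For a single spectrum, efficient methods are known. The kernel polynomial method spends about $K$ products per probe (Weiße et al., 2006). Low-rank deflation reduces the number of probes to $O(1/\varepsilon)$ (Meyer et al., 2021), and the same products can serve every location in the spectrum (Lin, 2017; Chen & Hallman, 2023; Matti et al., 2025). One might expect a second spectral variable to be free as well. Indeed, Musco et al. (2026) show that in Wasserstein distance the planar spectrum of a large normal matrix is no harder to estimate than a real spectrum.

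Their method, like the classical two-dimensional kernel polynomial method, evaluates $v^\top FGv$ for spectral filters $F,G$ and a single probe $v$. This costs about $K$ products but controls additive error. When $F$ and $G$ are projections and $v$ is Gaussian, the variance of the estimate is at least its mean. Relative accuracy is therefore lost where the trace is small, as it is for thinly populated parts of a Hessian spectrum.

Our estimator keeps relative accuracy by giving the two matrices independent probes. Its ingredients are known: bilinear sketches (Li et al., 2014; Bujanović & Kressner, 2021), one-pass low-rank approximation (Clarkson & Woodruff, 2009; Tropp et al., 2017), and multilevel trace estimation (Hallman & Troester, 2022). What is particular to overlaps is that a probe costs $K$ products while a unit of deflation rank costs $K^2$. Balancing the two gives the exponent $3/2$.

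Our main result is that no algorithm improves on this balance. The closest lower bounds we know treat one parameter at a time. Some concern polynomial degree or spectral resolution (Chewi et al., 2024; Dereziński et al., 2026; Musco et al., 2026). Others concern the accuracy of a trace or of prescribed entries (Meyer et al., 2021; Amsel et al., 2024). We start from the hidden random matrix method, in which the unqueried block of the input stays random (Simchowitz et al., 2018; Braverman et al., 2020). We then show that most values of the overlap function stay sensitive to that block until a constant fraction of the matrix has been read.

## 2 CONTRIBUTIONS

1. **The optimal cost.** For the Poisson kernel we determine the matrix–vector complexity of the overlap function up to absolute constants (3.1).
2. **A faster estimator.** Its product count improves on $K^2/\varepsilon^2$ by a factor of order $\max\{K,\sqrt K/\varepsilon\}$ (3.2).
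3. **An adaptive lower bound.** An explicit diagonal matrix paired with a Gaussian matrix gives the matching bound, and is equally hard for the Gaussian kernel (3.3).
4. **A separation from spectra.** For the Poisson kernel, unless the dimension caps the cost, overlaps are more expensive than spectra by a factor of order at least $\min\{1/\varepsilon,\sqrt K\}$ (3.4).

## 3 RESULTS

### 3.1 The cost of an overlap function

We treat both kernels used in *Beyond Spectra*. Write the kernel as $\kappa=g+\tau$, where

$$\text{Poisson: } g(t)=\frac1{1+t^2},\ \ \tau=0;\qquad \text{Gaussian: } g(t)=e^{-t^2/2},\ \ 0\le\tau\le K^{-2}.$$

The floor $\tau$ limits how far into the Gaussian tails relative accuracy is required. For self-adjoint $n\times n$ matrices $A,B$, set

$$F_x=\kappa\big(K(A-xI)\big),\qquad G_y=\kappa\big(K(B-yI)\big),\qquad O(x,y)=\frac{n\operatorname{tr}(F_xG_y)}{\operatorname{tr}F_x\,\operatorname{tr}G_y}. \tag{1}$$

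This is the normalized overlap function of *Beyond Spectra* (its equations (15) and (18)) at width $1/K$.

An algorithm may request products $Av$ and $Bv$, choosing the vectors adaptively and at random. All other computation is exact and free. After its last product it returns a function $\widehat O$. We call it an *$\varepsilon$-estimator* if

$$\mathbb P\big(|\widehat O(x,y)-O(x,y)|\le\varepsilon\,O(x,y)\big)\ge\tfrac23\quad\text{for each }(x,y)\in[-1,1]^2, \tag{2}$$

whenever $A,B$ are real symmetric, of dimension at most $d$ and of operator norm at most one. Let $q_*(d,K,\varepsilon)$ be the smallest worst-case number of products used by an $\varepsilon$-estimator, and put

$$\Phi(d,K,\varepsilon)=\min\{d,\ K/\varepsilon^2,\ K^{3/2}/\varepsilon\}.$$

Throughout, $c,C$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ is the operator norm.

**Theorem 1 (Overlap complexity).** *Let $d,K,1/\varepsilon\ge C$.*

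*(a) For the Poisson kernel, $c\,\Phi(d,K,\varepsilon)\le q_*\le C\,\Phi(d,K,\varepsilon)$.*

*(b) For the Gaussian kernel, $q_*\ge c\,\Phi(d,K,\varepsilon)$. If $\tau>0$, then also $q_*\le C\,\Phi\big(d,\,K\log\frac1{\varepsilon\tau},\,\varepsilon\big)$.*

*Both lower bounds hold even if the algorithm is given $A$ explicitly.*

The next two subsections give the two halves of the argument. Complete proofs are in the appendices.

### 3.2 Independent probes avoid most of the nested recurrence

After polynomial approximation, the numerator of (1) has the form $\|M\|_F^2$ with $M=p_1(A)p_2(B)$. The polynomials depend on $(x,y)$, so one set of products must serve all of them.

**Theorem 2 (Two-sided sketch).** *Let $A,B$ be real symmetric, $k\ge1$ an integer and $0<\eta\le1$. There is a random sketch using at most $C\min\{k/\eta^2,\,k^{3/2}/\eta\}$ products with the following property. For any fixed complex polynomials $p_1,p_2$ of degree at most $k$, it yields, without further products, an estimate $\widehat T$ of $T=\|p_1(A)p_2(B)\|_F^2$ with $\mathbb E|\widehat T-T|\le\eta T$.*

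*Proof sketch.* Take real polynomials and independent Gaussian matrices $U,V$ with $P$ columns. The matrix $U^\top MV=(p_1(A)U)^\top(p_2(B)V)$ comes from two separate recurrences, at cost $2kP$. Nested recurrences, at cost $O(k^2s)$, give an approximation $\widehat M$ of rank $O(s)$ for every pair of polynomials. The estimate

$$\widehat T=\|\widehat M\|_F^2+P^{-2}\big(\|U^\top MV\|_F^2-\|U^\top\widehat MV\|_F^2\big) \tag{3}$$

is unbiased and has relative error $O(1/P+1/\sqrt{Ps})$. It remains to minimize $kP+k^2s$. See Appendix C.1. □

When $\eta\ge k^{-1/2}$ we take $\widehat M=0$. The estimate is then nonnegative and needs no nested recurrence.

### 3.3 No small set of queries determines the overlaps

Let $K\ge16$, and take integers $1\le L\le K$ and $s\ge1$. Define

$$n=\lceil KLs\rceil,\qquad x_a=a/K\ \ (1\le a\le L),\qquad y_b=b/K\ \ (1\le b\le J:=\lfloor K/8\rfloor).$$

Let $S_1,\dots,S_L$ be mutually orthogonal coordinate projections of rank $s$ on $\mathbb C^n$, and let $S=\sum_aS_a$. Let $\mathcal H$ be the real space of $n\times n$ Hermitian matrices, with inner product $\operatorname{tr}(XY)$. The hard instance is

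$$A=\sum_{a=1}^Lx_aS_a-(I-S),\qquad B\sim\mathcal N\Big(0,\ \frac1{16n}\,\mathrm{Id}_{\mathcal H}\Big). \tag{4}$$

Thus $B$ belongs to the Gaussian unitary ensemble (GUE), with limiting spectrum $[-\frac12,\frac12]$. Passing to real matrices only doubles the dimension. In terms of losses, $(A+I)/2$ is a test Hessian with a large null space and $L$ thin levels, and $(B+I)/2$ is a well-conditioned train Hessian.

**Theorem 3 (Hard instance).** *Use either kernel. Suppose an algorithm knows $A$ and makes at most $q$ adaptive products of $B$ with complex vectors, where $1\le q\le n$. Then for every $\varepsilon>0$,*

$$\frac1{LJ}\sum_{a,b}\mathbb P\Big(|\widehat O(x_a,y_b)-O(x_a,y_b)|\le\varepsilon\,O(x_a,y_b)\Big)\le C\Big(L^{-1/8}+(q/n)^{1/8}+\varepsilon s\sqrt L\Big).$$

*Proof sketch.* Each overlap value is governed by a smooth statistic $f_{ab}(B)$. Given the answers, the block of $B$ orthogonal to the queries is still Gaussian. We show that the $LJ$ gradients $\nabla f_{ab}$ are jointly spread over order $n$ directions. No subspace of dimension $q\ll n$ can capture most of them, even one chosen with full knowledge of $B$. Integration by parts in the hidden block then shows that most overlap values remain uncertain at scale $1/(s\sqrt L)$. See Appendix D. □

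For large $L$, order $KLs$ products are therefore needed as long as $s\sqrt L\le c/\varepsilon$. At moderate accuracy the best choice is $s=1$ and $L\asymp\varepsilon^{-2}$, which gives $K/\varepsilon^2$. Once $L$ reaches $K$, we increase $s$ to order $1/(\varepsilon\sqrt K)$ and obtain $K^{3/2}/\varepsilon$. This multiplicity has the same order as the deflation rank in the upper bound.

### 3.4 Overlaps cost more than spectra

**Corollary 4.** *Use the Poisson kernel, with $K,1/\varepsilon\ge C$. Then $O(K/\varepsilon)$ products suffice to estimate both functions $x\mapsto\operatorname{tr}F_x$ and $y\mapsto\operatorname{tr}G_y$ in the sense of (2). They also suffice for $O(x,y)$ at one point specified in advance. However, if $d\ge\min\{K/\varepsilon^2,K^{3/2}/\varepsilon\}$, then*

$$q_*\ge c\,\min\{1/\varepsilon,\sqrt K\}\cdot K/\varepsilon .$$

Up to logarithms, these two upper bounds follow from earlier methods (Meyer et al., 2021; Matti et al., 2025). Appendix C.3 gives a short proof without logarithms. The lower bound is Theorem 1.

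## 4 DISCUSSION

The quadratic dependence on resolution in Overlap-KPM can be removed: at fixed accuracy, order $K$ products suffice for the Poisson kernel. Its Monte Carlo rate cannot be removed in general. Unless the whole matrix can be read more cheaply, the factor $\varepsilon^{-2}$ is necessary down to $\varepsilon\approx K^{-1/2}$. Only below that threshold does deflation improve the worst case.

These are worst-case product counts in exact arithmetic, and they ignore storage and post-processing. The worst case ranges over dimensions at most $d$ and is attained in dimension of order $\Phi$. For the Gaussian kernel with a small enough floor, the hard instance can be embedded in much larger dimensions (Appendix D.6). We make no such claim for the Poisson kernel. We also leave open whether the lower bound survives when the exact eigenvalues of $B$ are supplied.

## REFERENCES

N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

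Anonymous. Beyond spectra: Eigenvector overlaps in loss geometry. Manuscript under double-blind review, n.d.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

Z. Bujanović and D. Kressner. Norm and trace estimation with random rank-one vectors. *SIAM J. Matrix Anal. Appl.*, 2021.

T. Chen and E. Hallman. Krylov-aware stochastic trace estimation. *SIAM J. Matrix Anal. Appl.*, 2023.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

F. Götze and A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.*, 2005.

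N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

E. Hallman and D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 2006.

Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

L. Lin. Randomized estimation of spectral densities of large matrices made accurate. *Numer. Math.*, 2017.

F. Matti, H. He, D. Kressner, and H. Y. Lam. Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation. arXiv:2502.18626, 2025.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

C. Musco, C. Musco, R. Shah, J. Urschel, and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.

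D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

J. A. Tropp. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields*, 2012.

J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 2017.

A. Weiße, G. Wellein, A. Alvermann, and H. Fehske. The kernel polynomial method. *Rev. Mod. Phys.*, 2006.

## A STATEMENT ON LARGE LANGUAGE MODEL USE

The text and proofs were produced by a language model. No numerical experiments were run.

## B KERNELS

### B.1 Resolvent representation

Both profiles can be written as

$$g(t)=\operatorname{Im}\int\frac{\nu(d\xi)}{t-\xi-\mathrm i},\qquad \int(1+|\xi|)^4\,|\nu|(d\xi)\le C, \tag{5}$$

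for a complex measure $\nu$ on $\mathbb R$. For the Poisson profile, $\nu=\delta_0$. For the Gaussian, Cauchy's formula on the strip $|\operatorname{Im}z|\le1$ gives $\nu(d\xi)=\pi^{-1}g(\xi+\mathrm i)\,d\xi$. The same formula represents $e^{-t^2/4}$.

Put $w(t)=(1+t^2)^{-1/2}$. The triangle inequality gives

$$|t-\xi-\mathrm i|^{-1}\le(1+|\xi|)\,w(t). \tag{6}$$

Write $g[t,t']=(g(t)-g(t'))/(t-t')$, with $g[t,t]=g'(t)$. Then

$$0\le g\le2w^2,\qquad |g[t,t']|\le Cw(t)w(t'),\qquad |g[t,t']|\ge c\ \text{ for }t,t'\in[1,2]. \tag{7}$$

The second bound follows from (5) and (6), and the third from the mean value theorem.

### B.2 Polynomial approximation

**Lemma 5.** *Let $K\ge1$, $x\in\mathbb R$, $0<\delta\le\frac12$ and $\rho_x(\lambda)=(K(\lambda-x)-\mathrm i)^{-1}$. Some polynomial $p$ of degree at most $CK\log(1/\delta)$ satisfies $|p-\rho_x|\le\delta|\rho_x|$ on $[-1,1]$.*

*Proof.* Let $z=x+\mathrm i/K$, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Then $p=\rho_x\,(1-\mathcal T_k/\mathcal T_k(z))$ is a polynomial, with relative error at most $1/|\mathcal T_k(z)|$ on $[-1,1]$. Write $z=\cos(\theta+\mathrm i\beta)$ with $\theta,\beta$ real. Then $\sinh|\beta|\ge1/K$, so $|\mathcal T_k(z)|\ge\sinh(k|\beta|)\ge\sinh(k/(2K))$. □

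## C UPPER BOUNDS

### C.1 Proof of Theorem 2

We have $T=\operatorname{tr}\big(|p_1|^2(A)\,|p_2|^2(B)\big)$. Splitting each polynomial into real and imaginary parts writes $T$ as a sum of four nonnegative terms of the same form. We may therefore assume that $p_1,p_2$ are real. Let $M=p_1(A)p_2(B)$.

**The sketch.** Draw independent standard Gaussian matrices $U,V,\Omega,\Psi$ with $P,P,2s,6s$ columns, where $s\ge2$. For all $0\le a,b\le k$, compute

$$A^aU,\qquad B^bV,\qquad A^aB^b\Omega,\qquad B^bA^a\Psi .$$

This takes at most $2kP+24k^2s$ products and determines $U^\top MV$, $M\Omega$ and $\Psi^\top M$. Let $Q$ be an orthonormal basis for the range of $M\Omega$. In (3), use

$$\widehat M=Q(\Psi^\top Q)^\dagger\Psi^\top M .$$

Put $X=M-\widehat M$ and $Y=M+\widehat M$.

**Deflation error.** We claim that

$$\mathbb E_\Psi\|X\|_F^2\le2T,\qquad \mathbb E_\Omega\big(\mathbb E_\Psi\|X\|^2\big)^{1/2}\le C\sqrt{T/s}. \tag{8}$$

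If $\operatorname{rank}M\le2s$, then $X=0$ almost surely. Otherwise let $R=(I-QQ^\top)M$ and $\Gamma=\Psi^\top Q$, so that

$$X=R-Q\Gamma^\dagger\Psi^\top R .$$

Given $\Omega$, the matrix $\Gamma$ is a $6s\times2s$ standard Gaussian matrix. It is independent of $\Psi^\top R$, because $Q^\top R=0$. Halko et al. (2011, Theorem 10.6 and Propositions 10.1 and 10.4) give

$$\mathbb E\|R\|\le C\big(\sigma_{s+1}(M)+\|M\|_F/\sqrt s\big),\qquad \mathbb E\|\Gamma^\dagger\|_F^2=\frac{2s}{4s-1},\qquad \mathbb E\|\Gamma^\dagger\|^2\le\frac Cs,$$

as well as $\mathbb E_\Psi\|\Psi^\top R\|\le\sqrt{6s}\,\|R\|+\|R\|_F$. By the Gaussian Poincaré inequality, $\|\Psi^\top R\|$ has conditional variance at most $\|R\|^2$. Since $\|R\|_F^2\le T$, it follows that

$$\mathbb E_\Psi\|X\|_F^2=\big(1+\mathbb E\|\Gamma^\dagger\|_F^2\big)\|R\|_F^2\le2T,\qquad \mathbb E_\Psi\|X\|^2\le C\big(\|R\|^2+T/s\big).$$

Together with $\sigma_{s+1}(M)^2\le T/s$, this proves (8).

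**Sampling error.** Condition on $\Omega,\Psi$, and let $h(u,v)=(u^\top Xv)(u^\top Yv)$. In terms of the columns of $U$ and $V$,

$$\widehat T=\|\widehat M\|_F^2+P^{-2}\sum_{i,j}h(u_i,v_j).$$

Since $\mathbb Eh=\operatorname{tr}(X^\top Y)=T-\|\widehat M\|_F^2$, the estimate is unbiased.

We have $\mathbb E(u^\top Xv)^4\le9\|X\|_F^4$, and likewise for $Y$. Hence $\mathbb Eh^2\le9\|X\|_F^2\|Y\|_F^2$. Two terms sharing only $u_i$ have covariance

$$\operatorname{Var}(u^\top XY^\top u)\le2\|XY^\top\|_F^2\le2\|X\|^2\|Y\|_F^2 .$$

The same bound holds for two terms sharing only $v_j$, and terms sharing neither are independent. Therefore

$$\operatorname{Var}(\widehat T\mid\Omega,\Psi)\le\|Y\|_F^2\Big(\frac{9\|X\|_F^2}{P^2}+\frac{4\|X\|^2}{P}\Big). \tag{9}$$

As $Y=2M-X$, we have $\mathbb E_\Psi\|Y\|_F^2\le CT$. Take square roots in (9), apply Cauchy–Schwarz in $\Psi$, and use (8):

$$\mathbb E|\widehat T-T|\le CT\big(1/P+1/\sqrt{Ps}\big). \tag{10}$$

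**Parameters.** If $\eta<k^{-1/2}$, take $s=\lceil2/(\eta\sqrt k)\rceil$ and $P=\lceil C\sqrt k/\eta\rceil$. The error is at most $\eta T$ and the cost is $O(k^{3/2}/\eta)$. If $\eta\ge k^{-1/2}$, omit $\Omega,\Psi$ and set $\widehat M=0$. Then (9) is at most $13T^2/P$, so $P=\lceil13/\eta^2\rceil$ suffices, at cost $O(k/\eta^2)$. □

### C.2 Upper bounds in Theorem 1

Reading both matrices takes at most $2d$ products. For the other two terms of $\Phi$, it is enough to estimate each of the three traces in (1) with mean relative error at most $\varepsilon/100$. By Markov's inequality, all three are then within relative error $\varepsilon/10$ with probability at least $0.7$, which implies (2).

**Poisson kernel.** Here $F_x=|\rho_x|^2(A)$. Let $p_0=0$, and for $\ell\ge1$ let $p_\ell$ be given by Lemma 5 with $\delta=4^{-\ell}$. Define

$$p^\pm_{\ell,x}=\tfrac12\Big(2^\ell(p_\ell-p_{\ell-1})\pm2^{-\ell}(p_\ell+p_{\ell-1})\Big).$$

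These polynomials have degree at most $C\ell K$. On $[-1,1]$ they satisfy

$$|p^+_{\ell,x}|^2-|p^-_{\ell,x}|^2=|p_\ell|^2-|p_{\ell-1}|^2,\qquad |p^\pm_{\ell,x}|\le4\cdot2^{-\ell}|\rho_x| .$$

Telescoping in both variables gives

$$\operatorname{tr}(F_xG_y)=\sum_{\ell,\ell'\ge1}\ \sum_{\alpha,\beta\in\{+,-\}}\alpha\beta\,\big\|p^\alpha_{\ell,x}(A)\,p^\beta_{\ell',y}(B)\big\|_F^2 .$$

The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence each squared norm is at most $256\cdot4^{-\ell-\ell'}\operatorname{tr}(F_xG_y)$.

For $m\ge1$, put $\eta_m=c_1\varepsilon2^m$. If $\eta_m\le1$, estimate all terms with $\max\{\ell,\ell'\}=m$ from one sketch of degree $O(mK)$ and accuracy $\eta_m$. If $\eta_m>1$, estimate them by zero, which also has relative error at most $\eta_m$. The total mean relative error is at most

$$1024\,c_1\varepsilon\sum_{\ell,\ell'\ge1}2^{-\ell-\ell'}\le\varepsilon/100$$

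for a small absolute $c_1$. The denominators are estimated from the same sketches, with one polynomial equal to $1$. The sketches do not depend on $(x,y)$, and their total cost is at most

$$C\sum_{m\ge1}\min\Big\{\frac{mK}{4^m\varepsilon^2},\ \frac{(mK)^{3/2}}{2^m\varepsilon}\Big\}\le C\min\{K/\varepsilon^2,\ K^{3/2}/\varepsilon\}.$$

**Gaussian kernel.** Write $t=K(\lambda-x)$ and apply Lemma 5 inside the representation (5) of $e^{-t^2/4}$. This gives a real polynomial $p$ of degree $O(K\log\frac1{\varepsilon\tau})$ with $|p(\lambda)-e^{-t^2/4}|\le c_1\varepsilon\sqrt\tau$ on $[-1,1]$. Since $\sqrt{\kappa(t)}=|e^{-t^2/4}+\mathrm i\sqrt\tau|$, we get

$$\Big|\,|p(\lambda)+\mathrm i\sqrt\tau|-\sqrt{\kappa(t)}\,\Big|\le c_1\varepsilon\sqrt{\kappa(t)} .$$

Replacing $\kappa$ by $|p+\mathrm i\sqrt\tau|^2$ thus changes each trace by a relative amount $O(c_1\varepsilon)$. One application of Theorem 2 with $\eta=c_1\varepsilon$ finishes the proof. □

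### C.3 Upper bounds in Corollary 4

Suppose that one polynomial is constant, or that both are fixed in advance. Then $M\Omega$ and $\Psi^\top M$ cost only $O(ks)$ products. Taking $s=P=\lceil C/\eta\rceil$ in (10) gives accuracy $\eta$ at cost $O(k/\eta)$.

The spectra need only constant second polynomials. A prescribed point $(x,y)$ needs $O(m)$ fixed pairs at level $m$ of Appendix C.2. In both cases the total cost is at most $C\sum_m m^2K2^{-m}/\varepsilon=O(K/\varepsilon)$. □

## D LOWER BOUND

We work with the instance (4). Put $r=n/K$, so that $Ls\le r\le2Ls$. By enlarging the constant in Theorem 3, we may assume that $L$, and hence $r$, exceeds a large absolute constant. By conditioning on its random seed, we may assume that the algorithm is deterministic.

### D.1 Integration by parts in the hidden block

Let $\Pi$ be the orthogonal projection onto the span of the queries, and let $\Pi^\perp=I-\Pi$. Write $v=1/(16n)$. The Ornstein–Uhlenbeck operator on $\mathcal H$ is

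$$\mathcal Lf=v\,\Delta f-\langle B,\nabla f\rangle .$$

The next lemma combines the conditioning argument of Simchowitz et al. (2018) with the integration by parts used for density bounds in Malliavin calculus (Nualart, 2006).

**Lemma 6.** *Let $f:\mathcal H\to\mathbb R$ be smooth with bounded derivatives, and let $\hat f$ be any function of the answers. For $\delta,\gamma>0$,*

$$\mathbb P\Big(|f(B)-\hat f|\le\delta\ \text{ and }\ \|\Pi^\perp\nabla f(B)\,\Pi^\perp\|_F\ge\gamma\Big)\le\frac{32\,n\delta}{\gamma^2}\,\big(\mathbb E(\mathcal Lf)^2\big)^{1/2}.$$

*Proof.* Let $\mathcal H_\Pi=\{X\in\mathcal H:X\Pi=0\}$. Given the answers, $B$ is a known matrix plus a Gaussian $B_1\sim\mathcal N(0,v\,\mathrm{Id}_{\mathcal H_\Pi})$. This follows by induction on the queries. A new query $z$ reveals $B_1z$. The kernel of $X\mapsto Xz$ on $\mathcal H_\Pi$ is the next space $\mathcal H_{\Pi'}$. So the answer reveals exactly the component of $B_1$ orthogonal to $\mathcal H_{\Pi'}$, which is independent of the remaining component.

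Let $\nabla_\Pi$ and $\mathcal L_\Pi$ be the gradient and the Ornstein–Uhlenbeck operator in the variable $B_1$. Then $\nabla_\Pi f=\Pi^\perp\nabla f\,\Pi^\perp$. Recall the standard Gaussian identity

$$\mathbb E(\mathcal Lf)^2=v\,\mathbb E\|\nabla f\|_F^2+v^2\,\mathbb E\|\nabla^2f\|_{\mathrm{HS}}^2 .$$

It also holds for $\mathcal L_\Pi$ conditionally on the answers, with the gradient and Hessian restricted to $\mathcal H_\Pi$. Restriction does not increase either norm, so $\mathbb E(\mathcal L_\Pi f)^2\le\mathbb E(\mathcal Lf)^2$.

Choose a smooth nondecreasing function $\chi$ with bounded derivative, $|\chi|\le2\delta$, and $\chi'=1$ on $[-\delta,\delta]$. Conditional integration by parts gives

$$v\,\mathbb E\big[\chi'(f-\hat f)\,\|\nabla_\Pi f\|_F^2\big]=-\mathbb E\big[\chi(f-\hat f)\,\mathcal L_\Pi f\big]\le2\delta\,\big(\mathbb E(\mathcal Lf)^2\big)^{1/2}.$$

The left side is at least $v\gamma^2$ times the probability in the statement. □

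### D.2 Eigenvalues and eigenvectors of $B$

Fix $y\in[0,\frac18]$. For the eigenvalues $\lambda_k$ of $B$, write

$$t_k=K(\lambda_k-y),\qquad w_k=w(t_k),\qquad m(I)=\#\{k:t_k\in I\},$$

$$Z=\sum_k\frac1{t_k-\mathrm i},\qquad N=\operatorname{tr}G_y .$$

Note that $\sum_kw_k^2=\operatorname{Im}Z\le|Z|$. Let $\mu$ be the semicircle law on $[-\frac12,\frac12]$. We use two published facts about the GUE, each valid for every interval $I$:

- $|\mathbb E\,m(I)-n\mu(y+I/K)|\le C$ (Götze & Tikhomirov, 2005).
- $m(I)$ is distributed as a sum of independent Bernoulli variables, since the eigenvalues form a determinantal process with Hermitian kernel (Hough et al., 2006).

**Lemma 7.** *For every $D\ge1$:*

*(a) $\|m([-D,D])\|_{L^4}\le CrD$ and $\big\|\sum_{|t_k|>D}w_k^2\big\|_{L^4}\le Cr/D$.*

*(b) $\mathbb E\,m([1,2])\ge cr$ and $\operatorname{Var}m([1,2])\le\mathbb E\,m([1,2])$.*

*(c) $\|Z\|_{L^4}\le Cr$, $\ cr\le\mathbb EN\le Cr$, and $\operatorname{Var}N\le Cr$.*

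*Proof.* The density of $\mu$ is bounded above, and it is bounded below on $[0,\frac14]$. The two facts therefore give (b), and also

$$\|m(I)-n\mu(y+I/K)\|_{L^4}\le C(1+r|I|)^{1/2}. \tag{11}$$

This yields the first bound in (a). The second follows from

$$\sum_{|t_k|>D}w_k^2\le\sum_{j\ge0}(2^jD)^{-2}\,m\big([-2^{j+1}D,2^{j+1}D]\big).$$

For (c), let $\psi$ be smooth, vanish at infinity and satisfy $|\psi'|\le Cw^2$. Then

$$\sum_k\psi(t_k)=\int_0^\infty\Big(\psi'(-u)\,m([-u,0))-\psi'(u)\,m([0,u])\Big)\,du .$$

Subtract the same identity for $n\mu$ and use (11):

$$\Big\|\sum_k\psi(t_k)-n\int\psi(K(\lambda-y))\,\mu(d\lambda)\Big\|_{L^4}\le C\int_0^\infty\frac{(1+ru)^{1/2}}{1+u^2}\,du\le C\sqrt r .$$

For $\psi(t)=1/(t-\mathrm i)$, the deterministic term is $r$ times a value of the Stieltjes transform of $\mu$, which is bounded. This bounds $Z$. Taking $\psi=g$ bounds $\operatorname{Var}N$. Finally, $g(2)\,m([1,2])\le N\le2|Z|+n\tau$ and $n\tau\le r$. □

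Given the eigenvalues, the eigenbasis of $B$ can be taken Haar distributed. Write $\mathbb E'$ for expectation over this basis. From now on, matrix entries refer to it.

Unitary conjugation acts irreducibly on traceless Hermitian matrices. A fixed traceless Hermitian $F$, written in a Haar basis, therefore has mean zero and covariance $\|F\|_F^2/(n^2-1)$ times the identity on that space. For real $h_k$ depending only on the eigenvalues, this gives

$$\mathbb E'|F_{kl}|^2\le\frac{2\|F\|_F^2}{n^2},\qquad \mathbb E'\Big(\sum_kh_kF_{kk}\Big)^2\le\frac{2\|F\|_F^2}{n^2}\sum_kh_k^2 . \tag{12}$$

If $Q$ is the spectral projection of $B$ on a fixed interval, then also

$$\mathbb E'\|QSQ\|^2\le C\Big(\frac{\operatorname{rank}Q+Ls}{n}\Big)^2. \tag{13}$$

To see this, note that $\|QSQ\|^{1/2}$ is the norm of a $(\operatorname{rank}Q)\times Ls$ block of a Haar unitary $W$. We compare with a Gaussian block, as in Tropp (2012). Realize $W$ as the polar factor of a standard complex Gaussian matrix $\Gamma=W|\Gamma|$. Then $\mathbb E[\Gamma\mid W]=\gamma_nW$, where $\gamma_n=\mathbb E\operatorname{tr}|\Gamma|/n\ge c\sqrt n$. The norm of the corresponding block of $\Gamma$ has fourth moment at most $C(\operatorname{rank}Q+Ls)^2$. Jensen's inequality gives (13).

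### D.3 The statistic behind an overlap value

Subtract from $F_{x_a}$ its value on the large eigenspace of $A$:

$$F_a^+:=F_{x_a}-\kappa(K+a)I=\sum_{a'=1}^L\big(g(a-a')-g(K+a)\big)S_{a'} .$$

The profile $g$ is even, decreasing in $|t|$, and at most $2w^2$. Hence

$$\tfrac12S_a\preceq F_a^+\preceq I,\qquad \sum_aF_a^+\preceq CS,\qquad \operatorname{tr}F_a^+\le\operatorname{tr}F_{x_a}\le Cs . \tag{14}$$

The last bound uses $n\kappa(K+a)\le3n/K^2\le6s$, which holds because $L\le K$.

Let $F_a^\circ=F_a^+-(\operatorname{tr}F_a^+/n)I$. This is the traceless part of $F_{x_a}$, and $\|F_a^\circ\|_F^2\le Cs$. Using the notation of D.2 with $y=y_b$, define

$$f_{ab}(B)=\operatorname{tr}(F_a^\circ G_{y_b}),\qquad\text{so that}\qquad O(x_a,y_b)-1=\frac{n\,f_{ab}}{N\operatorname{tr}F_{x_a}} . \tag{15}$$

Let $R_\xi=\big(K(B-y_bI)-(\xi+\mathrm i)I\big)^{-1}$, a contraction commuting with $B$. By (5),

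$$f_{ab}=\operatorname{Im}\int\operatorname{tr}(F_a^\circ R_\xi)\,\nu(d\xi).$$

In particular, $f_{ab}$ is smooth with bounded derivatives.

**Lemma 8.** *$\mathbb Ef_{ab}^2\le Crs/n^2$ and $\mathbb E(\mathcal Lf_{ab})^2\le Cs/r$.*

*Proof.* We have $f_{ab}=\sum_kg(t_k)(F_a^\circ)_{kk}$ and $\sum_kg(t_k)^2\le C|Z|$. The first claim follows from (12) and Lemma 7.

In a direction $E\in\mathcal H$, the first two derivatives of $R_\xi$ are $-KR_\xi ER_\xi$ and $2K^2R_\xi ER_\xi ER_\xi$. Summing over an orthonormal basis of $\mathcal H$ gives $\sum_EERE=(\operatorname{tr}R)I$ for every complex matrix $R$. Therefore $\mathcal Lf_{ab}=\sum_kh_k(F_a^\circ)_{kk}$, where

$$h_k=K\operatorname{Im}\int\frac{\operatorname{tr}R_\xi/(8r)+\lambda_k}{(t_k-\xi-\mathrm i)^2}\,\nu(d\xi).$$

By (6), $|\operatorname{tr}R_\xi-Z|\le|\xi|(1+|\xi|)\sum_kw_k^2$, so $|\operatorname{tr}R_\xi|\le(1+|\xi|)^2|Z|$. Also $|\lambda_k|\le1+|t_k|\le2/w_k$. Using (5) and (6) again,

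$$|h_k|\le CKw_k\,(1+|Z|/r).$$

Lemma 7 now gives

$$\mathbb E\sum_kh_k^2\le CK^2\,\mathbb E\big[|Z|(1+|Z|/r)^2\big]\le CK^2r .$$

By (12), $\mathbb E(\mathcal Lf_{ab})^2\le CsK^2r/n^2=Cs/r$. □

### D.4 Most gradients escape every small subspace

**Lemma 9.** *There is an absolute $c_0>0$ with the following property. Let $\Pi$ be an orthogonal projection of rank at most $q$, depending on $B$ in any measurable way. Let $(a,b)$ be uniform on the grid and independent of $(B,\Pi)$. Then*

$$\mathbb P\big(\|\Pi^\perp\nabla f_{ab}\,\Pi^\perp\|_F<c_0\sqrt s\big)\le C\big(L^{-1/2}+(q/n)^{1/8}\big).$$

*Proof.* For a matrix $M$, write $\operatorname{Im}M=(M-M^*)/(2\mathrm i)$. Then

$$\nabla f_{ab}=-K\operatorname{Im}\int R_\xi F_a^\circ R_\xi\,\nu(d\xi),\qquad (\nabla f_{ab})_{kl}=K\,g[t_k,t_l]\,(F_a^\circ)_{kl}.$$

Set $D=2(n/q)^{1/4}\ge2$, and let $Q_b$ project onto the eigenvectors with $|t_k|\le D$. Define the localized gradient

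$$X_{ab}=-K\operatorname{Im}\int R_\xi\,Q_bF_a^+Q_b\,R_\xi\,\nu(d\xi).$$

It is Hermitian. Its entries are $Kg[t_k,t_l](F_a^+)_{kl}$ when $|t_k|,|t_l|\le D$, and zero otherwise.

*Step 1: the localized gradient is large.* Fix $a,b$, and let $Q'$ project onto the eigenvectors with $t_k\in[1,2]$. By (7), (14) and $\operatorname{rank}S_a=s$,

$$\|X_{ab}\|_F\ge cK\|Q'F_a^+Q'\|_F\ge\frac{cK}2\|Q'S_aQ'\|_F\ge\frac{cK}{2\sqrt s}\operatorname{tr}(Q'S_a).$$

Let $\bar m=\mathbb E\,m([1,2])\ge cr$. The last trace has mean $\bar ms/n$. By (12), Lemma 7(b) and the law of total variance, its variance is at most $(2\bar ms+\bar ms^2)/n^2$. Chebyshev's inequality shows that it exceeds half its mean except with probability $12/\bar m$. Since $Kr=n$, there is an absolute $c_0>0$ such that

$$\mathbb P\big(\|X_{ab}\|_F<2c_0\sqrt s\big)\le C/r . \tag{16}$$

*Step 2: localization changes little.* When $|t_k|,|t_l|\le D$, the $(k,l)$ entry of $\nabla f_{ab}-X_{ab}$ is $-Kg'(t_k)\,\delta_{kl}\operatorname{tr}F_a^+/n$. Its other entries are those of $\nabla f_{ab}$. By (7), (12) and (14),

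$$\mathbb E'\|\nabla f_{ab}-X_{ab}\|_F^2\le\frac{CK^2s^2}{n^2}\,|Z|+\frac{CK^2s}{n^2}\,|Z|\sum_{|t_l|>D}w_l^2 .$$

Lemma 7, Cauchy–Schwarz and $s/r\le1/L$ give

$$\mathbb E\|\nabla f_{ab}-X_{ab}\|_F^2\le Cs\,(1/L+1/D). \tag{17}$$

*Step 3: the subspace captures little on average.* Fix $B$ and $b$. Put $Y_a=Q_bF_a^+Q_b\succeq0$ and $\beta=\|\sum_aY_a\|$. By (14), $\beta\le C\|Q_bSQ_b\|$. Since $Y_a^2\preceq\beta Y_a$, we have $\sum_aY_a^2\preceq\beta^2Q_b$.

If $R$ is $R_\xi$ or $R_\xi^*$, then $\|R\|\le1$ and $RQ_bR^*\preceq Q_b$. Hence

$$\sum_a\|\Pi RY_aR\|_F^2\le\sum_a\operatorname{tr}(\Pi RY_a^2R^*)\le\beta^2\operatorname{tr}(\Pi Q_b).$$

Minkowski's inequality in $\xi$ gives a bound that holds for every projection $\Pi$:

$$\Big(\frac1L\sum_a\|\Pi X_{ab}\|_F^2\Big)^{1/2}\le\frac{CK}{\sqrt L}\,\|Q_bSQ_b\|\,\big(\operatorname{tr}\Pi Q_b\big)^{1/2}.$$

By (13) and Lemma 7(a), $\mathbb E\|Q_bSQ_b\|^2\le CD^2/K^2$. Each eigenvalue lies in at most $2D+1$ of the windows, so $\sum_b\operatorname{tr}\Pi Q_b\le(2D+1)q$. Apply Cauchy–Schwarz over $(B,b)$, and use $LJ\ge cn/s$:

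$$\mathbb E\|\Pi X_{ab}\|_F\le CD\Big(\frac{Dq}{LJ}\Big)^{1/2}\le C\sqrt s\,D^{3/2}(q/n)^{1/2}. \tag{18}$$

*Conclusion.* Since $X_{ab}$ is Hermitian,

$$\|\Pi^\perp\nabla f_{ab}\,\Pi^\perp\|_F\ge\|X_{ab}\|_F-2\|\Pi X_{ab}\|_F-\|\nabla f_{ab}-X_{ab}\|_F .$$

By (16)–(18) and Markov's inequality, the left side is below $c_0\sqrt s$ with probability at most

$$C\big(r^{-1}+L^{-1/2}+D^{-1/2}+D^{3/2}(q/n)^{1/2}\big).$$

Substituting the value of $D$ and using $r\ge L$ proves the lemma. □

### D.5 Proof of Theorem 3

Fix $(a,b)$, and abbreviate $f=f_{ab}$, $O=O(x_a,y_b)$ and $\widehat O=\widehat O(x_a,y_b)$. Put

$$\bar N=\mathbb EN,\qquad \theta=\frac{\bar N\operatorname{tr}F_{x_a}}n\le\frac{Crs}n,\qquad \hat f=\theta\,(\widehat O-1).$$

The number $\theta$ is deterministic, so $\hat f$ is a function of the answers. By (15),

$$\theta O=\theta+f\bar N/N,\qquad \hat f-f=\theta(\widehat O-O)+f\,(\bar N/N-1). \tag{19}$$

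Let $\mathcal G$ be the event that

$$|N-\bar N|\le r^{-1/4}\bar N\qquad\text{and}\qquad |f|\le r^{1/8}\sqrt{rs}/n .$$

By Lemmas 7 and 8 and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le Cr^{-1/4}$. On $\mathcal G$, (19) gives $\theta O\le Crs/n$. If in addition $|\widehat O-O|\le\varepsilon O$, then

$$|\hat f-f|\le\delta:=\frac Cn\big(\varepsilon rs+r^{-1/8}\sqrt{rs}\big).$$

Apply Lemma 6 with $\gamma=c_0\sqrt s$, together with Lemma 8. The probability that both $|\hat f-f|\le\delta$ and $\|\Pi^\perp\nabla f\,\Pi^\perp\|_F\ge\gamma$ hold is at most

$$\frac{Cn\delta}{s}\sqrt{\frac sr}\le C\big(\varepsilon\sqrt{rs}+r^{-1/8}\big).$$

Average over $(a,b)$, and add $\mathbb P(\mathcal G^c)$ and the probability in Lemma 9. Since $r\ge L$ and $\sqrt{rs}\le s\sqrt{2L}$, the theorem follows. □

### D.6 Lower bounds in Theorem 1

**Real matrices.** The map

$$X+\mathrm iY\mapsto\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$$

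sends Hermitian matrices to real symmetric ones. It preserves norms and respects products and real matrix functions. It doubles the dimension and each trace in (1), so it leaves $O$ unchanged. One real product is simulated by one complex product.

Also $\|A\|\le1$, and the standard Gaussian norm bound gives $\mathbb P(\|B\|>1)\le2e^{-cn}$. Suppose that $2n\le d$ and $n$ is large. Run an $\varepsilon$-estimator on (4), stopping it at its product budget if $\|B\|>1$. Its average success probability over the grid then exceeds $1/2$.

Let $C_3$ be the constant in Theorem 3. Fix an integer $L_0\ge16$, large enough for the preceding sentence whenever $n\ge L_0$, and a constant $\gamma\in(0,\frac14]$, such that

$$C_3\big(L_0^{-1/8}+\gamma^{1/8}+\sqrt{2\gamma}\big)<\tfrac12 .$$

**The case $d\ge L_0K/\gamma$.** Assume $K\ge L_0$ and $1/\varepsilon\ge L_0/\gamma$. Set

$$\Lambda=\gamma\,\Phi(d,K,\varepsilon)/K\ge L_0,\qquad L=\lfloor\min\{K,\Lambda\}\rfloor,\qquad s=\lfloor\Lambda/L\rfloor .$$

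Then $L\ge L_0$ and $\Lambda/2\le Ls\le\Lambda$. Consequently

$$2n\le4K\Lambda\le d,\qquad n\ge\frac{\gamma\Phi}2,\qquad s^2L\le\frac{\Lambda^2}L\le2\max\Big\{\Lambda,\frac{\Lambda^2}K\Big\}\le\frac{2\gamma}{\varepsilon^2}.$$

By Theorem 3, an algorithm with at most $\gamma n$ products has average success probability below $1/2$. Hence $q_*\ge\gamma^2\Phi/2$.

**The case $d<L_0K/\gamma$.** Put $K'=\gamma d/L_0<K$, which is at least $L_0$ for large $d$. Multiplying $A,B,x,y$ by $K'/K$ turns an instance of width $1/K'$ into one of width $1/K$ with the same overlap values. The floor still satisfies $\tau\le(K')^{-2}$. The first case gives

$$q_*(d,K,\varepsilon)\ge q_*(d,K',\varepsilon)\ge c\,\Phi(d,K',\varepsilon)\ge cK'=\frac{c\gamma}{L_0}\,d\ge\frac{c\gamma}{L_0}\,\Phi(d,K,\varepsilon).$$

This completes the proof of Theorem 1. □

**Larger dimensions for the Gaussian kernel.** Append to (4) a further $p$ coordinates on which $A=B=-I$, where

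$$p\,(\tau+e^{-K^2/2})\le\varepsilon/K .$$

At a grid point, each trace in (1) increases by at most $\varepsilon/K$. On the event $\mathcal G$, all three original traces are at least $c/K$. Indeed, $\operatorname{tr}F_{x_a}\ge s$, $N\ge cr$, and

$$\operatorname{tr}(F_{x_a}G_{y_b})=N\operatorname{tr}F_{x_a}/n+f_{ab}\ge cs/K .$$

On $\mathcal G$, the padded overlap therefore equals the known multiple $(1+p/n)\,O$ up to relative error $C\varepsilon$. Theorem 3 holds for the padded instance as well, with a larger constant.
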